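# Learning Sum Functions using Membership Queries is Polynomial or Nearly Exhaustive

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which classes of sum functions can be learned from membership queries alone. For every class of $t$-sum or $t$-disjoint sum functions that is closed under fixing and permuting variables, we show that either the class is learnable in polynomial time or it needs $\binom{n}{\lfloor n/2\rfloor}-1$ queries for every $n$. The only obstruction is a symmetric function changed at one assignment. In the polynomial case we find the exponent up to an additive term that depends only on $t$. As an application, arbitrary boolean functions of a sum with weights in $\{0,\dots,t\}$ are learnable in time $n^{O(t)}$. We also show that every such closed class with $2^{O(n)}$ functions, sum functions or not, is learnable in time $n^{O(\log n)}$ or needs $\binom{n}{\lfloor n/2\rfloor}-1$ queries. A gap persists up to $(\sqrt n/4)^n$ functions, and this is optimal apart from the constant.

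## 1 Introduction

In exact learning with membership queries [A88], an algorithm must identify an unknown function $f:\{0,1\}^n\to\{0,1\}$ from a known class by asking for its values at assignments of its choice. The class is *learnable* if this can be done in time polynomial in $n$.

A *$t$-sum function* has the form $\varphi(X_1,\dots,X_t)$, where $\varphi$ is arbitrary and each $X_i$ is the sum of a set of variables. It is a *$t$-disjoint sum function* if the sets are disjoint. Abboud, Agha, Bshouty, Radwan and Saleh [AABRS99] introduced these classes, $\mathcal S_t$ and $\mathcal{DS}_t$, and studied three subclasses. The class $C_t$ of threshold functions with weights in $\{0,\dots,t\}$ is learnable with $n^{O(t^5)}$ queries and needs $\Omega(n^t)$. Thresholds with weights in $\{-1,0,1\}$ need exponentially many queries, and so do monotone 2-disjoint sums. Abasi, Abdi and Bshouty [AAB14] later learned $C_t$ properly with $n^{O(t)}$ queries, using minterms and Hamming balls of radius about $4t$.

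All these classes are *hereditary*: they are closed under substituting constants for variables and under permuting variables. Which hereditary classes of sum functions are learnable? Can one of them lie between polynomial and exponential?

We know of no earlier work on these questions; see [B17] for a survey of the model. The extended teaching dimension [M83, H95] estimates the query complexity of any class, but by itself gives neither a gap nor an efficient algorithm. Dichotomies are known for formulas over a fixed basis [D99]. Those classes allow variables to be identified, which $C_t$ does not. Our statements are closer in spirit to the jumps in the sizes of hereditary graph classes [SZ94].

In this paper we answer both questions. A *$k$-spike* is a symmetric function of $2k$ variables whose value has been changed at one assignment of weight $k$. All the lower bounds in [AABRS99] come from symmetric functions changed at one assignment. We show that nothing else prevents learning.

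1. A hereditary subclass of $\mathcal{DS}_t$ or $\mathcal S_t$ is learnable if and only if, for some $k$, it contains no $k$-spike. Otherwise it needs $\binom n{\lfloor n/2\rfloor}-1$ queries for every $n$ (Theorem 10).
2. The query complexity of a learnable hereditary subclass of $\mathcal{DS}_t$ is between $\Omega(n^\lambda)$ and $O(n^{\lambda+2t+2})$, where $\lambda$ is determined by its spikes (Theorem 14).
3. The functions $\psi(a_1x_1+\dots+a_nx_n)$, with $a_i\in\{0,\dots,t\}$ and $\psi$ unknown and arbitrary, are learnable with $O(t(n+1)^{3t})$ queries (Theorem 11). Thus the $n^{O(t)}$ bound for $C_t$ needs neither a threshold nor monotonicity.
4. Every hereditary class with at most $(\sqrt n/4)^n$ functions of $n$ variables is learnable in time $n^{O(\sqrt n)}$ or needs $\binom n{\lfloor n/2\rfloor}-1$ queries. With $2^{O(n)}$ functions the time is $n^{O(\log n)}$ (Theorem 16). The gap fails when $1/4$ is replaced by a large constant (Theorem 17).

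Our algorithms output tables indexed by sums, or trees of such tables, so they need not be proper. We do not know whether $n^{O(\log n)}$ in the last result can be made polynomial.

## 2 Preliminaries

This section contains the definitions and the two lemmas on which the algorithms rest.

### 2.1 Classes and Learnability

For a class $C$, let $C^n$ be its functions of $n$ variables. Let $Q(n)$ be the least number of membership queries with which a deterministic algorithm can identify every member of $C^n$.

A *projection* of $f$ is obtained by substituting constants for some variables, and is regarded as a function of the remaining ones. The class is *hereditary* if it is closed under projections and permutations of the variables. We do not assume closure under negating or identifying variables.

The following adversary argument is standard [A88].

**Lemma 1** *Suppose $C^n$ contains $N$ distinct functions, each differing from the same function $g$ at exactly one assignment. Then $Q(n)\ge N-1$. A randomized algorithm with $q$ queries has worst-case success probability at most $(q+1)/N$.*

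**Proof:** Run a deterministic algorithm with the answers of $g$ for at most $q$ queries. At least $N-q$ of the functions give the same answers, and the algorithm is correct on at most one of these. So it is correct on at most $q+1$ of the $N$ functions. For a randomized algorithm, average over its coins. $\square$

### 2.2 Types and Partitions

Two variables have the same *type* in $f$ if exchanging them does not change $f$. This is an equivalence relation, and we call its classes the types of $f$. A function in $\mathcal{DS}_t$ has at most $t+1$ types, counting the irrelevant variables. A function in $\mathcal S_t$ has at most $2^t$.

Let $P$ be a partition of the variables into nonempty *blocks*, and let $x(B)$ be the number of ones of $x$ in $B$. The *$P$-orbit* of $x$ is the set of all $y$ with $y(B)=x(B)$ for every block $B$. A function is *$P$-symmetric* if it is constant on each $P$-orbit. We call $P$ *sound* for $f$ if every block is a union of types of $f$.

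**Lemma 2** *Given a sound partition $P$ and two assignments in one $P$-orbit on which $f$ differs, we can find a strictly finer sound partition in polynomial time with $O(n^2)$ queries.*

**Proof:** A *witness* for a pair $\{i,j\}$ is an assignment at which exchanging $i$ and $j$ changes the value of $f$. Walk from one given assignment to the other by at most $n$ exchanges inside blocks. This gives a witness for a pair in one block.

Suppose $z$ is a witness for $\{i,j\}$ and $l$ is a third variable. Exactly three assignments have the weight of $z$ and agree with it outside $\{i,j,l\}$. Two are $z$ and its image under exchanging $i,j$, and they have different values. The third differs in value from one of them. So one query gives a witness for $\{i,l\}$ or $\{j,l\}$.

Keep a graph whose edges are the pairs with a known witness. While some vertex is adjacent to neither end of some edge, add an edge in this way. This takes at most $\binom n2$ queries. At the end, being equal or nonadjacent is an equivalence relation. Its classes are unions of types, and it separates the first pair. Intersect its classes with the blocks of $P$. $\square$

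### 2.3 Spikes

**Definition 3** *A spike with partition $P$ and tip $z$ is a $P$-symmetric function whose value has been changed at the single assignment $z$. Its order is*
$$\sum_{B\in P}\min\bigl(z(B),\,|B|-z(B)\bigr).$$

Thus a $k$-spike has one block, $2k$ variables and order $k$. Fixing variables to their values in the tip turns a spike into a spike. Consequently, if a hereditary class has no $(k+1)$-spike, then each of its spikes with $s$ blocks has order at most $sk$.

Fix a linear order on every block of $P$. Let $\tilde x$ be the *sorted* member of the $P$-orbit of $x$, in which the ones come first in each block. Define the test set
$$T(P,\kappa)=\{x:\ \mathrm{dist}(x,\tilde x)\le 2\kappa\},$$
where dist is Hamming distance. It has at most $(n+1)^{|P|+2\kappa}$ elements.

**Lemma 4** *For every nonempty $D\subseteq\{0,1\}^n$ there are $z\in D$ and a set $F$ of variables such that:*

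1. *In each block, $F$ contains equally many zeros and ones of $z$.*
2. *No other member of $D$ agrees with $z$ outside $F$.*
3. *$\mathrm{dist}(z,\tilde z)\le |F|$.*

**Proof:** An *inversion* is a zero together with a later one in the same block. Choose $z\in D$ with the fewest inversions. For each block $B$, let $r_B$ be the largest $r$ such that $0^r1^r$ is a subsequence of $z$ on $B$. Put the first $r_B$ zeros and the last $r_B$ ones of $B$ into $F$. These zeros precede these ones, and (1) holds.

If $z$ has $a$ zeros among the first $z(B)$ positions of $B$, then it has $a$ ones after those positions. Hence $a\le r_B$, which gives (3).

Let $y\ne z$ agree with $z$ outside $F$. We compare their inversions.

- Pairs with both positions outside $F$ contribute equally.
- A one outside $F$ precedes all the chosen ones of its block. So every position of $F$ before it is zero in $z$, and it forms no more inversions with $F$ in $y$ than in $z$.
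- A zero outside $F$ follows all the chosen zeros of its block. So every position of $F$ after it is one in $z$, and the same conclusion holds.
- A string of length $2r$ with $a$ zeros has at most $a(2r-a)\le r^2$ inversions, and only $0^r1^r$ has $r^2$. So $y$ has strictly fewer inversions inside $F$.

Therefore $y$ has fewer inversions than $z$, and $y\notin D$. $\square$

**Corollary 5** *Let $C$ be hereditary, and suppose its spikes with at most $|P|$ blocks have order at most $\kappa$. If $f\in C^n$ agrees with a $P$-symmetric function $g$ on $T(P,\kappa)$, then $f=g$.*

**Proof:** Otherwise apply Lemma 4 to $D=\{x:f(x)\ne g(x)\}$. Fixing the variables outside $F$ as in $z$ turns $f$ into a spike of order $|F|/2$. So $|F|\le2\kappa$ and $z\in T(P,\kappa)$, a contradiction. $\square$

## 3 Lower Bound

The bounds in this section extend the argument of Theorem 8 in [AABRS99].

**Theorem 6** *If a hereditary class contains a $k$-spike for every $k$, then for every $n$*
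$$Q(n)\ge\binom n{\lfloor n/2\rfloor}-1.$$
*Randomized algorithms need $\Omega(2^n/\sqrt n)$ queries.*

**Proof:** By projection, $C^n$ contains a symmetric function changed at one assignment of weight $\lfloor n/2\rfloor$. Permutations move the tip to every assignment of that weight. Apply Lemma 1. $\square$

Spikes of bounded order give polynomial lower bounds when their blocks can be made large.

**Definition 7** *A class supports a positive integer $\ell$ if, for every $m$, it contains a spike of order $\ell$ in which all blocks have at least $m$ variables. Let $\lambda(C)$ be the supremum of the supported integers, or $0$ if there are none.*

**Lemma 8** *If a hereditary class supports $\ell$, then $Q(n)=\Omega(n^\ell)$.*

**Proof:** For large $n$, take such a spike with $m=n$. Project away the blocks on which the tip is constant. There remain $s\le\ell$ blocks, in which the less frequent value of the tip occurs $\ell_1,\dots,\ell_s$ times, with $\sum_j\ell_j=\ell$. Fix variables carrying the more frequent value until the block sizes $n_j$ are at least $\lfloor n/s\rfloor$ and sum to $n$. The orbit of the tip has $\prod_j\binom{n_j}{\ell_j}=\Omega(n^\ell)$ elements. Apply Lemma 1. $\square$

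## 4 Learning Sum Functions

We now show that excluding one size of spike is enough for learning.

### 4.1 The Algorithm

**Theorem 9** *Let $C$ be a hereditary class whose functions have at most $\tau$ types. Suppose its spikes with fewer than $\tau$ blocks have order at most $\kappa$, where $\kappa\ge1$. Then $C$ is learnable deterministically with*
$$O\bigl(\tau(n+1)^{2\kappa+\tau-1}\bigr)$$
*queries, in time polynomial in this bound. The algorithm needs to know only $\tau$ and $\kappa$.*

**Proof:** Start with the partition $P$ that has one block, and repeat the following.

1. If $P$ has $\tau$ blocks, ask all sorted assignments and output $g(x)=f(\tilde x)$.
2. Otherwise ask all of $T(P,\kappa)$, which includes the sorted assignments. If $f(x)=f(\tilde x)$ on this set, output $g(x)=f(\tilde x)$.
3. If some $f(x)\ne f(\tilde x)$, refine $P$ by Lemma 2.

The partition is always sound, so there are at most $\tau$ iterations. In step 1 the blocks are the types, and the output is correct. In step 2 it is correct by Corollary 5. Each iteration asks $O((n+1)^{2\kappa+\tau-1})$ queries. $\square$

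**Theorem 10** *Let $t$ be a constant and let $C$ be a hereditary subclass of $\mathcal{DS}_t$ or $\mathcal S_t$. Exactly one of the following holds.*

1. *$C$ contains a $k$-spike for every $k$, and $Q(n)\ge\binom n{\lfloor n/2\rfloor}-1$ for every $n$.*
2. *$C$ contains no $(k+1)$-spike for some $k\ge1$, and $C$ is learnable in polynomial time. If $C\subseteq\mathcal{DS}_t$, then $O(n^{(2k+1)t})$ queries suffice.*

**Proof:** The first case is Theorem 6. In the second, use Theorem 9 with $\tau=t+1$ or $\tau=2^t$, and $\kappa=(\tau-1)k$. $\square$

### 4.2 Sums with Small Weights

For $t\ge 1$, let $L_t$ be the class of functions $\psi(a\cdot x)$, where $a\in\{0,\dots,t\}^n$ and $\psi:\mathbb Z\to\{0,1\}$ is arbitrary. It is hereditary and its functions have at most $t+1$ types. Besides $C_t$, it contains the exact thresholds $[a\cdot x=b]$, unions of intervals, and congruences to any modulus.

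**Theorem 11** *Every spike in $L_t$ has order at most $t$. Hence $L_t$ is learnable in time $n^{O(t)}$ with $O(t(n+1)^{3t})$ queries.*

**Proof:** We use a classical pigeonhole fact, a relative of which is used in [AAB14]: two sequences of $t$ integers from $\{1,\dots,t\}$ have nonempty subsequences with equal sums. To see it, let $\alpha_0,\dots,\alpha_t$ and $\beta_0,\dots,\beta_t$ be their partial sums, with $\alpha_t\le\beta_t$. Subtract each $\alpha_p$ from the least $\beta_q\ge\alpha_p$. The $t+1$ differences lie in $\{0,\dots,t-1\}$, and two equal differences give the subsequences.

Suppose $f=\psi(a\cdot x)$ is a spike of order greater than $t$, obtained from a $P$-symmetric $g$ at the tip $z$. Choose $i,j$ in one block with $z_i=1$ and $z_j=0$. Choose also $t$ other ones and $t$ other zeros of $z$. Flipping a nonempty subset of these $2t$ positions gives $y\ne z$ with $a\cdot y=a\cdot z$. Indeed, if one of them has weight $0$ we flip it, and otherwise we use the fact above.

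Let $y',z'$ be obtained from $y,z$ by exchanging $i$ and $j$. Then $a\cdot y'=a\cdot z'$, and none of $y,y',z'$ is the tip. Therefore
$$f(z)=f(y)=g(y)=g(y')=f(y')=f(z')=g(z')=g(z),$$
a contradiction. Now apply Theorem 9 with $\tau=t+1$ and $\kappa=t$. $\square$

The exponent is optimal up to a factor of three, by the lower bound for $C_t$. We also obtain all the finite weight sets for which such a theorem holds.

**Corollary 12** *Let $W\subset\mathbb R$ be finite. The functions $\psi(a\cdot x)$ with $a\in W^n$ and arbitrary $\psi:\mathbb R\to\{0,1\}$ are learnable if and only if $W\subseteq\{0,\alpha,\dots,t\alpha\}$ for some real $\alpha$ and integer $t$.*

**Proof:** Sufficiency is Theorem 11. If the condition fails, $W$ contains nonzero $w,w'$ whose ratio is negative or irrational. With $k$ variables of each of these weights, the sum equals $kw$ only when exactly the variables of weight $w$ are one. So $[a\cdot x=kw]$ is a $k$-spike, and Theorem 6 applies. $\square$

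### 4.3 Complexity

The exponent can be arbitrarily large even with two types, since thresholds with weights in $\{\ell-1,\ell\}$ support $\ell$ [AABRS99]. We show that Lemma 8 always gives the exponent up to an additive $2\tau$.

Throughout this subsection $C$ is hereditary, its functions have at most $\tau$ types, and it has no $(k+1)$-spike. Put $\kappa=\tau k$ and $\lambda=\lambda(C)$. By Lemma 8 and Theorem 9, $\lambda$ is finite. Constants may depend on $C$.

**Lemma 13** *Let $P$ be sound for $f\in C^n$, and let $g\ne f$ be $P$-symmetric. There is an orbit of the partition into types of $f$ on which $f\neq g$ and which occupies a fraction $\Omega(n^{-\lambda-\tau})$ of the $P$-orbit containing it.*

**Proof:** The set $D=\{x:f(x)\ne g(x)\}$ is invariant under permutations within types. Fix a constant $m>\max(\kappa,\lambda,\tau)$ such that no spike of order $\lambda+1$ in $C$ has all its blocks of size at least $m$.

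Give the elements of each type $A$ the labels $(i-\frac12)/|A|$, for $1\le i\le|A|$. Order each block by label, breaking ties arbitrarily. This order is used only in the analysis. A prefix ending at label $\theta$ contains between $\theta|A|-\frac12$ and $\theta|A|+\frac12$ elements of each type $A$ of the block.

By Corollary 5 there is $z^0\in D\cap T(P,\kappa)$. We may assume that $z^0(B)\le|B|/2$ for every block. Where this fails, complement the variables of $B$, reverse its order, and replace each label $\theta$ by $1-\theta$. This preserves orbit sizes and distances to sorted assignments. It also preserves the orders and block sizes of spikes whose partition is induced by $P$.

Call a one of an assignment a *stray* if it comes after the $m$-th zero of its block. Let $Z$ consist of the $x\in D$ that have, in each block $B$, at most $\kappa$ strays and $x(B)\le|B|/2+m$. Then $z^0\in Z$. Choose $z\in Z$ with the fewest strays, and subject to this with the largest weight. Call $B$ *low* if $z(B)\le|B|/2$.

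We claim that the low blocks contain at most $\lambda$ strays altogether. Otherwise let $F$ consist of $\lambda+1$ of those strays and the first $m$ zeros of each block containing one of them. Let $y\ne z$ agree with $z$ outside $F$. The $m$-th zero of a block cannot move earlier, so every stray of $y$ is a stray of $z$. The bounds $y(B)\le|B|/2+m$ also hold. If a chosen stray was flipped, $y$ has fewer strays, and if none was, $y$ has larger weight. Hence $y\notin D$. So $f$ projects to a spike of order $\lambda+1$ with all blocks of size at least $m$. This contradiction proves the claim.

Now set each variable of a block $B$ to one independently with a probability $\theta$ depending on $B$. We estimate the probability that every type $A$ receives exactly $z(A)$ ones. If $|B|\le12m$, take $\theta=\frac12$. The block then contributes a factor of at least $2^{-12m}$.

If $|B|>12m$, let $H$ be the prefix ending at the $m$-th zero of $z$, and let $\theta$ be the label of that zero. We have $|H|\le|B|/2+2m$ and $\bigl||H|-\theta|B|\bigr|\le\tau/2$. Thus $1/(2n)\le\theta\le\frac34$. If $B$ is not low, then $|H|>|B|/2$ and $\theta\ge\frac14$. For a type $A\subseteq B$ put $N=|A|$ and $\mu=\theta N$, so that $|z(A)-\mu|\le m+1$. There are two cases.

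**Case I:** $\mu<\frac12$. Then $A$ misses $H$, so all its ones are strays. The required probability is at least $\theta^{z(A)}(1-\theta)^N\ge\theta^{z(A)}/2$.

**Case II:** $\mu\ge\frac12$. The binomial distribution has a mode within $1$ of $\mu$, with probability at least $1/(n+1)$. The ratio of the probabilities of $i+1$ and $i$ is
$$\frac{\mu}{i+1}\cdot\frac{N-i}{N-\mu}.$$
Between the mode and $z(A)$, all four quantities are at least $\frac14$, and each numerator is within $m+2$ of its denominator. There are at most $m+2$ steps, so the required probability is $\Omega(1/n)$.

Each type therefore contributes $\Omega(1/n)$, each stray of a low block a further factor of at least $1/(2n)$, and each other stray a factor of at least $\frac14$. The product is $\Omega(n^{-\lambda-\tau})$. Conditioning on the $P$-orbit of $z$ can only increase this probability, and the conditional distribution is uniform. $\square$

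**Theorem 14** *For a class as above, $Q(n)=\Omega(n^\lambda)$ if $\lambda\ge1$, and $Q(n)=O(n^{\lambda+2\tau})$.*

**Proof:** The lower bound is Lemma 8. For the upper bound, fix $P$ with fewer than $\tau$ blocks. Its refinements with at most $\tau$ blocks have at most $(2\tau)^n$ orbits altogether. Draw $O(n^{\lambda+\tau+1})$ uniform assignments from each $P$-orbit. By the union bound, some outcome meets every one of those orbits that is as dense as in Lemma 13.

This set has size $O(n^{\lambda+2\tau})$ and does not depend on $f$. Add the sorted assignments and use it in place of $T(P,\kappa)$ in Theorem 9. Lemma 13, applied to $g(x)=f(\tilde x)$, shows that step 2 remains correct. $\square$

Theorem 14 counts queries only, since its test sets are not constructed explicitly.

## 5 Learning Small Classes

In this section we drop the assumption on types and restrict only the number of functions.

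### 5.1 The Algorithm for Small Classes

We first show that a function with few permuted copies has a large type. The treatment of singleton types is Bochert's argument [B1889]. His theorem was applied to invariance groups of boolean functions in [CK91].

**Lemma 15** *Let $1\le c\le\sqrt n/4$. If permuting the $n$ variables of $f$ gives at most $c^n$ functions, then $f$ has a type of size greater than $n/(4c)$.*

**Proof:** Let $G$ be the group of permutations preserving $f$. Then $|G|\ge n!/c^n\ge(n/(ec))^n$. Let $M$ be the largest size of a type, and put $R=\max(M,\sqrt n)$.

The group permutes the types. So its elements have at most $n\cdot a!\le2R^a\le(\sqrt2R)^a$ different restrictions to a type of size $a\ge2$. Let $U$ be the union of the singleton types, and let $G_1$ be the subgroup fixing every variable outside $U$. A function invariant under a 3-cycle is symmetric in those three variables, so $G_1$ contains no 3-cycle.

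Take a smallest $\Delta\subseteq U$ that is fixed pointwise only by the identity of $G_1$, and suppose $|\Delta|>|U|/2$. Then some nonidentity $\pi\in G_1$ fixes $U\setminus\Delta$ pointwise. Let $i\in\Delta$ be moved by $\pi$. Some nonidentity $\rho\in G_1$ fixes $\Delta\setminus\{i\}$ pointwise, and it must move $i$. The supports of $\pi$ and $\rho$ meet in exactly one point, so their commutator is a 3-cycle, a contradiction.

Hence $|G_1|\le n^{|\Delta|}\le R^{|U|}$, and $|G|\le(\sqrt2R)^n$. It follows that $R\ge n/(\sqrt2ec)>n/(4c)\ge\sqrt n$, so $M=R$. $\square$

**Theorem 16** *Let $C$ be hereditary. Suppose that for all $n\ge n_0$ we have $|C^n|\le c(n)^n$, where $c$ is nondecreasing and $1\le c(n)\le\sqrt n/4$. Then either $C$ contains a $k$-spike for every $k$, so that $Q(n)\ge\binom n{\lfloor n/2\rfloor}-1$ for every $n$, or $C$ is learnable deterministically in time*
$$n^{O(\min(c(n)\log n,\ \sqrt n))}.$$

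**Proof:** By Theorem 6 we may assume that $C$ has no $(k+1)$-spike. We learn $f\in C^m$ recursively, asking all assignments if $m<n_0$.

Keep a sound partition $P$, initially with one block. Let $B$ be its largest block. By Lemma 15, $|B|>m/(4c(m))$. For $y\in\{0,1\}^B$, let $f_y$ be the projection that sets $B$ to $y$.

Learn $f_y$ recursively for each sorted $y$. Then, for each $y\in T(\{B\},k)$, ask $f_y$ all the queries that were used to learn $f_{\tilde y}$. If the answers agree, the recursive algorithm would give the same output on both functions, so $f_y=f_{\tilde y}$. This way of comparing functions is Lemma 2 of [AABRS99].

If some answer differs, we have two assignments in one $P$-orbit with different values. Refine $P$ by Lemma 2 and repeat. This happens fewer than $m$ times.

If no answer differs, fix any assignment $w$ outside $B$. The function $y\mapsto f(y,w)$ belongs to $C$, and it agrees on $T(\{B\},k)$ with the symmetric function $y\mapsto f(\tilde y,w)$. By Corollary 5 they are equal. Thus $f(y,w)=f_{\tilde y}(w)$ everywhere, and we output the learned functions indexed by the sum over $B$.

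Each level of recursion multiplies the time by $n^{O(k+1)}$. A call on $m\ge n_0$ variables removes more than $\max(\sqrt m,\ m/(4c(n)))$ of them. So the depth is both $O(\sqrt n)$ and $O(c(n)\log n)$. $\square$

### 5.2 Larger Classes

Without a restriction on size, hereditary classes can have intermediate complexity. We hide one assignment that is constant on prescribed groups of variables, much as the lower bound for monotone DNF in [A88] hides one choice from each pair. The difficulty is to keep the projections from becoming harder than the original functions.

**Theorem 17** *Let $2\le s_1\le s_2\le\cdots$ be integers and let $h(n)=\max\{j:s_1+\dots+s_j\le n\}$. There is a hereditary class with $|C^n|\le(O(n))^n$ and*
$$2^{h(n)}-1\le Q(n)\le 2^{h(n)}n^{O(1)}.$$
*If every $s_j=2$, then $|C^n|\le(O(\sqrt n))^n$.*

**Proof:** On the disjoint union of paths with $s_1,\dots,s_d$ vertices, define
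$$q_d(x)=3\sum_vx_v+\sum_{\text{edges }uv}(x_u-x_v)^2\pmod 7 .$$
Take the function $[q_d=0]$ and change it at any one assignment that is constant on each path. Let $C$ be the hereditary closure of all these functions, over all $d$.

For the lower bound take $d=h(n)+1$, and set variables of the last path to zero until $n$ variables remain. The $2^{h(n)}$ choices of the changed assignment that are zero on the last path satisfy the hypothesis of Lemma 1.

For the upper bound, call
$$q=c_0+\sum_vc_vx_v+\sum_{uv\in G}(x_u-x_v)^2\pmod7$$
a *form* if $G$ is a disjoint union of paths, $c_0\in\mathbb F_7$, and the integers $c_v$ satisfy $|c_v-3|+\deg v\le2$. Fixing a neighbor of $v$ to zero adds $1$ to $c_v$, and fixing it to one subtracts $1$. So every projection of $q_d$ is a form.

Each $f\in C^n$ is therefore $g=[q=0]$ for some form $q$, possibly changed at one assignment $z$. There are at most $2^nn!$ graphs $G$. If every $s_j=2$, then $G$ is a matching and there are at most $2^nn^{n/2}$. The coefficients and $z$ give $2^{O(n)}$ further choices. This proves the bounds on $|C^n|$.

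For large $n$ we learn $f$ in three steps.

*Finding $g$.* Over $\mathbb F_7$ we have $g=1-q^6$, of degree at most $12$. Such a function is determined by its values on any Hamming ball of radius $12$. Ask three disjoint balls and interpolate on each. At least two of the results equal $g$.

*Listing the forms for $g$.* In a form, choose a set $I$ of six pairwise nonadjacent vertices. Record these vertices, their neighbors and their coefficients $c_v$. There are $O(n^{18})$ records.

Suppose $q,q'$ have the same record and the same zero set. Then $q-q'$ does not depend on the variables in $I$. Fix the other variables arbitrarily. Now $q$ is affine on $I$ with coefficients in $\{1,\dots,5\}$. The subset sums of six nonzero residues cover $\mathbb F_7$, because each new residue enlarges the set of sums unless it is already everything. So $q$ vanishes for some setting of $I$, and $q'$ vanishes there too. It follows that $q=q'$ on the whole cube. Comparing multilinear coefficients shows that the forms are identical. Hence only $O(n^{18})$ forms give $g$.

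*Finding $z$.* Suppose the changed assignment survives the projection. Then all the fixed variables of a path have the value that $z$ takes on the rest of that path. Consider a component of $G$ that is not a whole original path. Either $z$ is zero on it, all its $c_v$ are at least $3$ and one exceeds $3$, or $z$ is one on it, all its $c_v$ are at most $3$ and one is below $3$.

So the form determines $z$ except on the components in which every $c_v=3$. These are whole paths, and there are at most $h(n)$ of them. For each listed form with at most $h(n)$ such components, ask the at most $2^{h(n)}$ resulting candidates. This finds $z$ or shows that $f=g$. $\square$

With every $s_j=2$ we get $Q(n)=2^{n/2+O(\log n)}$. So Theorem 16 is false if $1/4$ is replaced by a sufficiently large constant. With $s_j=\lceil j^{1/\alpha-1}\rceil+1$ we get $Q(n)=2^{\Theta(n^\alpha)}$ for any $0<\alpha<1$.

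The last algorithm asks its queries in two rounds. With one round there are no intermediate complexities, whatever the size of the class.

**Corollary 18** *The deterministic non-adaptive query complexity of any hereditary class is either $n^{O(1)}$ or at least $\binom n{\lfloor n/2\rfloor}$ for every $n$.*

**Proof:** Suppose that for every $k$ two members of $C^{2k}$ differ at just one assignment, and that it has weight $k$. By projection and permutation, each assignment of weight $\lfloor n/2\rfloor$ is then the only one separating some two members of $C^n$. All these assignments must be asked.

Otherwise there is a $k$ with no such pair. Apply Lemma 4, with one block, to the set on which two distinct members of $C^n$ differ. We must have $|F|<2k$, or a projection would give such a pair. So $T(P,k)$ separates every two members of $C^n$. $\square$
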